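# NONLINEAR ACCELERATION OF PROJECTED GRADIENT SEQUENCES WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much a linearly convergent projected gradient descent (PGD) sequence can be accelerated by extrapolation when the fixed-point mapping has no Jacobian at the solution. Suppose that the objective is $C^\infty$, and that the constraints are either affine, or smooth and convex with independent active gradients. We prove that the iterates have a complete expansion in exponential terms, with no strict complementarity assumption. A parameter-free extrapolation scheme therefore converges R-superlinearly, and solves quadratic programs in finitely many steps. If the data are analytic and the stepsize satisfies $0\prec\gamma\nabla^2f(x^\star)\prec I$, the active set is eventually constant, and the extrapolation error after $k$ steps in dimension $n$ is $O(\exp(-ck^{1+1/n}))$. No rule achieves a larger exponent uniformly over a ball of analytic objectives. If the projection is only strongly semi-smooth, Aitken's formula still gains an unbounded factor, but no rule can guarantee a better linear rate. The guarantees are asymptotic and assume exact arithmetic.

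***Index Terms***— Vector extrapolation, projected gradient descent, degeneracy, active sets, semi-smoothness

## 1. INTRODUCTION

Extrapolation methods estimate the limit of a sequence from its first terms. Classical examples are Aitken's $\Delta^2$ process, the Shanks transformation, and the vector methods related to Anderson acceleration (AA) [2, 3]. Their theory requires the error to behave like a sum of geometric sequences. For gradient descent, this follows by linearization at the solution, which is also the basis of regularized nonlinear acceleration [4].

Mai and Johansson [1] brought these methods to constrained problems. They extrapolate the points computed *before* the projection, which preserves feasibility, and they propose strong semi-smoothness as a substitute for differentiability. The rate stated in [1] does not improve on that of PGD. Later analyses work under non-degeneracy or active manifold conditions [5–7], assume that the trajectory settles in one affine piece [8], or give linear rates for structured non-smooth mappings [9].

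The obstacle is the active set. Under strict complementarity, PGD identifies it in finitely many steps and becomes a smooth iteration [10, 11]. Without this condition, the active set is known to remain between two fixed sets [12], which does not exclude irregular switching forever. In this paper, we show that the symmetry of the Hessian rules out such behavior at every exponential scale. For smooth problems with affine or regular convex constraints, this yields superlinear convergence by post-processing a linearly convergent PGD sequence. For analytic problems with a positive definite Hessian and a short stepsize, the switching stops altogether. To our knowledge, neither fact was known at degenerate solutions. We also show that the semi-smoothness hypothesis of [1] is enough for acceleration, but not for a better linear rate.

## 2. NONLINEAR ACCELERATION

Let $y_k\to y^\star$ in $\mathbb R^n$, with residuals $r_k=y_{k+1}-y_k$. Anderson extrapolation chooses weights that make one combination of residuals small. Algorithm 1 requires the same weights to work on several consecutive windows. Such stacking is familiar from Shanks-type methods [3, 14], and a bound on the weights is used in [15]. The output is not fed back into the iteration.

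---
**Algorithm 1** Stacked extrapolation

**Input:** $y_0,\dots,y_k$, with $k\ge4$

1. $m\leftarrow\lfloor k/4\rfloor$, $\ j\leftarrow k-2m$
2. Choose $\alpha\in\mathbb R^{m+1}$ to minimize $\sum_{l=0}^{m-1}\big\|\sum_{i=0}^m\alpha_ir_{j+l+i}\big\|^2$ subject to $\alpha^\top\mathbf 1=1$ and $\|\alpha\|_1\le k$

**Output:** $\hat y_k=\sum_{i=0}^m\alpha_iy_{k-m+i}$

---

The algorithm is accurate whenever the error nearly satisfies a linear recurrence.

**Proposition 1.** *Let $\beta$ be feasible in Step 2, and put $\eta=\max_{0\le l\le m}\|\sum_i\beta_i(y_{j+l+i}-y^\star)\|$. Then $\|\hat y_k-y^\star\|\le k^2\eta$.*

*Proof.* Let $z_l=\sum_i\alpha_i(y_{j+l+i}-y^\star)$. Optimality of $\alpha$ gives $\sum_{l<m}\|z_{l+1}-z_l\|^2\le4m\eta^2$, so $\|z_l-z_m\|\le2m\eta$. Exchanging the order of summation gives $\|\sum_l\beta_lz_l\|\le k\eta$. Hence $\|z_m\|\le k\eta+2mk\eta\le k^2\eta$. ∎

We write $\operatorname{rate}(a)=\limsup_k\|a_k\|^{1/k}$, and call $a$ *flat* if its rate is zero. A *quasi-polynomial* is a sequence given by one polynomial for even $k$ and another for odd $k$. An *exponential sum* is a finite sum $\sum_\rho\rho^kq_\rho(k)$, with bases $\rho\in(0,1)$ and quasi-polynomials $q_\rho$. Its rate is its largest base. On each parity class, a scalar exponential sum either vanishes or is asymptotic to some $ck^s\rho^k$ with $c\ne0$.

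It is classical that expansions in such sums permit fast extrapolation [13]. Our main task is to prove that PGD has them.

## 3. NONLINEAR ACCELERATION FOR CONSTRAINED OPTIMIZATION

To minimize $f$ over a closed convex set $\mathcal C\subseteq\mathbb R^n$, PGD with stepsize $\gamma>0$ generates

$$x_k=\Pi_{\mathcal C}(y_k),\qquad y_{k+1}=x_k-\gamma\nabla f(x_k).\tag{1}$$

Following [1], we extrapolate $\{y_k\}$ and return the feasible point $\hat x_k=\Pi_{\mathcal C}(\hat y_k)$. If $x_k\to x^\star$ and $y^\star=x^\star-\gamma\nabla f(x^\star)$, then $\|\hat x_k-x^\star\|\le\|\hat y_k-y^\star\|$.

Two examples with $\gamma=1$ show what can happen when $\Pi_{\mathcal C}$ is not differentiable at $y^\star$.

**Example 1.** Let $\mathcal C=\mathbb R^2_+$, $f(u,v)=\frac12(u^2-uv+v^2)$ and $x_0=(1,0)$. The iterates are $(1,0),(0,\frac12),(\frac14,0),\dots$, so the active set has period two.

**Example 2.** Let $\mathcal C=[-2,2]\times[0,2]$, $f(u,v)=\frac14(u^2+v^2)-v\phi(u)$ and $x_0=(1,0)$. Choose $\phi\in C^\infty$, small in $C^2$, and equal to $(-1)^k\epsilon\,4^{-\lfloor k/2\rfloor^2}$ near $2^{-k}$ for each $k\ge0$. Then $0\prec\nabla^2f\prec I$ on $\mathcal C$, yet $v\ge0$ is active exactly at the even iterates.

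## 4. CONVERGENCE GUARANTEE

**Assumption 1.** *The iterates converge to $x^\star$ with $\operatorname{rate}(x-x^\star)<1$, and $f$ is $C^3$ near $x^\star$.*

The convergence requirement holds, for instance, if $f$ is strongly convex and $L$-smooth and $\gamma<2/L$.

**Assumption 2.** *Near $x^\star$, $f$ is $C^\infty$ and $\mathcal C$ is defined by finitely many convex $C^\infty$ inequalities $c_i\le0$. Either all $c_i$ are affine, or the gradients of those active at $x^\star$ are linearly independent.*

Any number of active constraints may have zero multipliers. Our main result describes the unmodified sequence (1).

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*i) For every $r>0$, each of $x_k-x^\star$ and $y_k-y^\star$ is an exponential sum plus $O(r^k)$.*

*ii) If $f$ and the $c_i$ are real-analytic and $0\prec\gamma\nabla^2f(x^\star)\prec I$, then the active set $\{i:c_i(x_k)=0\}$ is eventually constant.*

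*iii) If $f$ is quadratic and the $c_i$ are affine, then $x_k-x^\star$ and $y_k-y^\star$ equal exponential sums for all large $k$. The active set eventually has period at most two, and is eventually constant if $\gamma\nabla^2f\preceq I$. In this case, convergence of $\{x_k\}$ already implies Assumption 1.*

Examples 1 and 2 show that the upper bound on the stepsize and analyticity are both needed in ii). The eventual active set may be smaller than the active set at $x^\star$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\|\hat y_k-y^\star\|^{1/k}\to0$. In case ii) of Theorem 1, there is $c>0$ such that*

$$\|\hat x_k-x^\star\|\le\|\hat y_k-y^\star\|\le\exp(-ck^{1+1/n})\quad\text{for all large }k.$$

*In case iii), $\hat x_k=x^\star$ for all large $k$.*

An *extrapolation rule* is any sequence of maps that estimate $x^\star$, or $y^\star$, from $(x_i,y_i)_{i\le k}$. No rule improves the exponent $1+1/n$ uniformly over analytic objectives.

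**Theorem 3.** *Let $\mathcal C=[-2,2]^n$, $\gamma=1$ and $y_0=\mathbf 1$. There is a quadratic $f_0$ with $0\prec\nabla^2f_0\prec I$ and the following property. For each small $\epsilon>0$ there is $c>0$ such that, for every $k\ge1$, some polynomial $f$ satisfies:*

- *$|f-f_0|\le\epsilon$ on the complex polydisc of radius 3, and $0\prec\nabla^2f\prec I$ on $\mathcal C$;*
- *$f$ and $f_0$ generate the same $(x_i,y_i)_{i\le k}$;*
- *their minimizers are interior to $\mathcal C$ and at least $\exp(-ck^{1+1/n})$ apart.*

We finally replace Assumption 2 by the hypothesis of [1], which covers the second-order and semidefinite cones. A locally Lipschitz map $F$ is *strongly semi-smooth* at $y$ if it is directionally differentiable there and $F(y+v)-F(y)-Jv=O(\|v\|^2)$ for all $J$ in the Clarke Jacobian $\partial F(y+v)$.

**Theorem 4.** *i) Let Assumption 1 hold with $\operatorname{rate}(x-x^\star)>0$, and let $\Pi_{\mathcal C}$ be strongly semi-smooth at $y^\star$. Define*

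$$\tau_k=\frac{\|y_k-y_{k-2}\|}{\|y_{k-2}-y_{k-4}\|},\qquad\tilde y_k=\frac{y_k-\tau_ky_{k-2}}{1-\tau_k}.$$

*Then $\|\Pi_{\mathcal C}(\tilde y_k)-x^\star\|\le\|\tilde y_k-y^\star\|=o(\|x_k-x^\star\|)$.*

*ii) Let $f(z,t)=\frac14\|z\|^2+\frac12t^2$ on $\mathbb R^3\times\mathbb R$ and $\gamma=1$. For every extrapolation rule, there are a starting point and a closed convex set with an everywhere strongly semi-smooth projection such that $\|x_k-x^\star\|^{1/k}\to1/3$, and the error of the rule exceeds $ce^{-\sqrt k}\|x_k-x^\star\|$ infinitely often, for some $c>0$.*

**Remark 1.** Soft thresholding is locally a translate of a projection onto a polyhedral cone. The proof of Theorem 1-iii) therefore also covers iterative soft thresholding. On every LASSO problem with $\gamma\le1/L$, the sign pattern of the iterates is eventually constant.

## 5. PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. Relations between sequences are understood to hold for large $k$.

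### 5.1. A normal form

Let $K$ be a polyhedral cone. We use two standard facts [16, Chapter 4].

- There are finitely many linear functionals $\ell_i$ such that, on the closure of each cell with a fixed sign pattern, $\Pi_K$ agrees with the orthogonal projector onto the span of a face. Let $\mathcal P$ be the finite set of these projectors.
- The directional derivative $\Pi_K'(b;\cdot)$ is the projection onto a polyhedral cone $K_b$.

If $|\ell_i(v)|<|\ell_i(b)|$ whenever $\ell_i(b)\ne0$, then the segment $(b,b+v]$ lies in one cell. Hence

$$\Pi_K(b+v)=\Pi_K(b)+\Pi_{K_b}(v).\tag{2}$$

That cell is determined by the sign patterns of $b$ and $v$. Thus $K_b$ depends only on the sign pattern of $b$, and for each $v$ we have $\Pi_{K_b}(v)=Pv$ with some $P\in\mathcal P$.

**Lemma 1.** *Under Assumptions 1 and 2, there are smooth local coordinates $x=\chi(e)$, with $\chi(0)=x^\star$, in which the constraints active at $x^\star$ are linear and*

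$$e_{k+1}=\Pi_K\big(T(e_k,e_{k+1})\big),\qquad T(e,e')=Be+O(\|e\|^2+\|e'\|^2).\tag{3}$$

*Here $K$ is a polyhedral cone, $T$ is smooth and $B$ is symmetric. In case ii) of Theorem 1, $\chi$ and $T$ are analytic and $0\prec B\prec I$. In case iii), $\chi(e)=x^\star+e$ and $T(e,e')=(I-\gamma\nabla^2f)e$.*

*Proof.* For affine constraints, take $\chi(e)=x^\star+e$. Otherwise, complete the active $c_i$ to a coordinate system. Locally, $\mathcal C=\chi(K_0)$ for a polyhedral cone $K_0$. The optimality condition for the projection says that $\Psi(e_k,e_{k+1})$ is normal to $K_0$ at $e_{k+1}$, where

$$\Psi(e,e')=\chi'(e')^\top\big[\chi(e)-\gamma\nabla f(\chi(e))-\chi(e')\big].$$

Let $J=\chi'(0)$, and write $y^\star-x^\star=\sum_i\lambda_i\nabla c_i(x^\star)$, with $\lambda_i\ge0$ and the sum over active constraints. Since each such $c_i\circ\chi$ is linear, at the origin we have

$$\partial_e\Psi=J^\top(I-\gamma\nabla^2f)J=:B,\qquad-\partial_{e'}\Psi=J^\top\Big(I+\sum_i\lambda_i\nabla^2c_i\Big)J\succ0.$$

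After a linear change of $e$, the second matrix is $I$. Then $J^\top J\preceq I$, which gives the bounds on $B$.

Put $T(e,e')=e'+\Psi(e,e')-\Psi(0,0)$. We have $e_{k+1}=\Pi_{K_0}(\Psi(0,0)+T(e_k,e_{k+1}))$ and $\Pi_{K_0}(\Psi(0,0))=0$. Now apply (2). ∎

### 5.2. Analysis at one exponential scale

The next lemma extracts one term of the expansion. The matrix in it need not be a contraction, and the polynomial forcing accounts for resonances between terms. The proof uses a two-step energy, as in the period-two theorem for symmetric threshold networks [17]. Its case $s=0$ follows the error bound approach of [18].

**Lemma 2.** *Let $A$ be symmetric, let $p$ be a quasi-polynomial, and let the polyhedral cones $K_k$ depend only on the parity of $k$. Suppose that*

$$w_{k+1}=\Pi_{K_k}(Aw_k+p(k)+\varepsilon_k),\qquad\operatorname{rate}(w)\le1,\quad\operatorname{rate}(\varepsilon)<1.\tag{4}$$

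*Then $\operatorname{rate}(w-q)<1$ for some quasi-polynomial $q$. If $A\succeq0$, $K_k$ is constant and $p$ is a polynomial, then $q$ is a polynomial.*

*Proof.* For an integer $s\ge0$, put $m_k=k(k+1)\cdots(k+s-1)$, with $m_k=1$ if $s=0$. Define

$$z_k=\frac{w_k}{m_k},\qquad\xi_k=\frac{p(k)+\varepsilon_k}{m_k},\qquad\varphi_k(z)=\frac12\Big(1+\frac sk\Big)\|z\|^2-\langle\xi_k,z\rangle.$$

Then $z_{k+1}$ minimizes $\varphi_k(z)-\langle Az_k,z\rangle$ over $K_k$. Let $\delta_k=\|z_{k+1}-z_{k-1}\|$ and

$$V_k=\varphi_{k-1}(z_k)+\varphi_k(z_{k+1})-\langle Az_k,z_{k+1}\rangle.$$

Since $z_k\in K_{k+1}$ and $A$ is symmetric, strong convexity gives

$$V_{k+1}-V_k\le-\tfrac12\delta_{k+1}^2+(\varphi_{k+1}-\varphi_{k-1})(z_k).\tag{5}$$

Let $Z_k\in\mathbb R^{2n}$ be the pair $z_k,z_{k+1}$, with the even index first, so that $\|Z_k-Z_{k-1}\|=\delta_k$. Let $S_k$ be the product of the spans of the minimal faces containing its two components, and let $P_k$ be the projector onto $S_k$. Only finitely many subspaces occur. The optimality conditions for $z_k$ and $z_{k+1}$ yield

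$$P_k(QZ_k+U_k)=O(\delta_k),\qquad Q=\begin{pmatrix}I&-A\\-A&I\end{pmatrix},\tag{6}$$

where $U_k$ is the correspondingly ordered pair $\frac s{k-1}z_k-\xi_{k-1}$, $\ \frac skz_{k+1}-\xi_k$. On each of these subspaces $S$, with projector $P$, diagonalization gives

$$|\langle Z,QZ\rangle|\le C\|PQZ\|^2\qquad(Z\in S).\tag{7}$$

*Step 1: $w$ grows at most polynomially.* Take $s=0$, let $d\ge0$ bound the degree of $p$, and put $H_k=\frac12\langle Z_k,QZ_k\rangle$. The minimizing property of $z_{k+2}$ gives

$$H_{k+1}-H_k\le-\tfrac12\delta_{k+1}^2+\|\xi_{k+1}\|\delta_{k+1}\le-\tfrac14\delta_{k+1}^2+Ck^{2d}.\tag{8}$$

By (6) and (7), $|H_{k+1}|\le C(\delta_{k+1}^2+k^{2d})$. Hence $-H_k\le(1-c)(-H_{k+1})+Ck^{2d}$ for some $c\in(0,1)$. Iterating forward and using $\operatorname{rate}(H)\le1$, we obtain $-H_k\le Ck^{2d}$. Summing (8) now gives $\sum_{j\le k}\delta_j^2=O(k^{2d+1})$, so $w_k=O(k^{d+1})$.

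*Step 2: if $\deg p\le s$ and $w_k=o(k^{s+1})$, then $Z_k$ converges, and it does so geometrically if $s=0$.*

We have $z_k=o(k)$. There are 2-periodic sequences $a_k,b_k$ such that

$$\xi_k=a_k+b_k/k+O(k^{-2}),\qquad\xi_{k+1}-\xi_{k-1}=-2b_{k-1}/k^2+O(k^{-3}).$$

If $s=0$, then $b_k=0$ and the remainders decay geometrically. Let $a$ and $b$ be the pairs $a_{k-1},a_k$ and $b_{k-1},b_k$, ordered like $Z_k$. They do not depend on $k$. Set

$$E(Z)=\tfrac12\langle Z,QZ\rangle-\langle a,Z\rangle,\qquad\Gamma_k=\|P_k\nabla E(Z_k)\|,\qquad h_k=\tfrac s2\|z_k\|^2-\langle b_{k-1},z_k\rangle.$$

For $s\ge1$, let $\omega_k=(1+\|Z_k\|^2)/k^2$. For $s=0$, let $\omega_k=\theta^k$ with $\theta<1$ sufficiently close to 1. In both cases, $\omega_k\to0$ and $h_k\ge\frac s4\|z_k\|^2-C$. From (5), (6) and the definition of $V_k$,

$$V_{k+1}-V_k\le-\tfrac12\delta_{k+1}^2-2h_k/k^2+C\sqrt{\omega_k}/k^2,\tag{9}$$

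$$V_k=E(Z_k)+(h_k+h_{k+1})/k+O(\omega_k),\tag{10}$$

$$P_k\big(\nabla E(Z_k)+(sZ_k-b)/k\big)=O(\delta_k+\sqrt{\omega_k}/k).\tag{11}$$

Consequently, $V_k$ has a limit $V^\star\in[-\infty,\infty)$. Also $E(Z_k)\le V_k+o(1)$ and $\Gamma_k^2\le C(\delta_k^2+\omega_k)$.

If $E|_S$ has a critical point, it has a unique critical value $E_S$, and (7) gives $|E-E_S|\le C\|P\nabla E\|^2$ on $S$. Otherwise, $\|P\nabla E\|\ge c$ on $S$. In either case,

$$|E(Z_k)|\le C(1+\|Z_k\|+\Gamma_k^2).$$

Suppose that $V^\star=-\infty$. Then $E(Z_k)\to-\infty$, so $\Gamma_k\ge c$ and $\delta_k\ge c$. By (9), $V_k-V_{k-1}\le-\delta_k^2/4$, and hence $V_k\le-ck$. We also have $|V_k|\le|E(Z_k)|+1\le C\delta_k^2+o(k)$, and therefore $|V_k|\le C\delta_k^2$. This forces $|V_k|$ to grow exponentially, contradicting $V_k=O(k^2)$.

Thus $V^\star$ is finite, and summing (9) gives $\sum_k(\delta_k^2+\omega_k)<\infty$. In particular $\Gamma_k\to0$, so $E_{S_k}$ is eventually defined and at most $V^\star+o(1)$. There are finitely many such values, so eventually $E_{S_k}\le V^\star$. With $\Delta_k=V_k-V^\star$, equation (10) gives

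$$\Delta_k\le(h_k+h_{k+1})/k+C(\delta_k^2+\omega_k).\tag{12}$$

If $s=0$, then $h_k=0$, and (9) and (12) imply $(1+c)\Delta_k\le\Delta_{k-1}+C\theta^{k/2}$. Summing the tail of (9) gives $\Delta_k\ge-C\theta^{k/2}$. Hence $\Delta_k$ decays geometrically, and by (9) so does $\delta_k$. This proves the claim for $s=0$.

If $s\ge1$, the tail of (9) gives $\Delta_k\ge-C/k$. Multiply (9) by $k$ and add (12):

$$k\Delta_{k+1}-(k-1)\Delta_k\le-\frac k2\delta_{k+1}^2+\frac{h_{k+1}}{k+1}-\frac{h_k}k+C(\delta_k^2+\omega_k).$$

Since $\sum|h_k|/k^2<\infty$, there are infinitely many $N$ with $h_{N+1}\le N+1$. Summing up to these $N$ proves

$$\sum_kk\delta_k^2<\infty.\tag{13}$$

For $S=S_k$, let $S^0$ be the kernel of $PQ|_S$, with projector $P^0$. Let $Z_S$ be the critical point of $E|_S$ orthogonal to $S^0$. The component of $Z_k$ orthogonal to $S^0$ is $Z_S+O(\Gamma_k)$. As $P^0\nabla E=0$ on $S$, equation (11) gives $P^0Z_k=P^0b/s+O(k\delta_k)+o(1)$. So the finite set $\mathcal Z$ of the points $Z_S+P^0b/s$ satisfies

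$$\operatorname{dist}(Z_k,\mathcal Z)\le Ck\delta_k+o(1).$$

Fix $\eta>0$. At all large indices where this distance is at least $\eta$, we have $k\delta_k\ge c\eta$. By (13), both $1/k$ and $\delta_k$ are summable over these indices. Thus $Z_k$ returns infinitely often to the $\eta$-neighborhood of $\mathcal Z$, and the steps that land outside it have finite total length. It follows that $\limsup\operatorname{dist}(Z_k,\mathcal Z)\le\eta$. Since $\eta$ is arbitrary, $\mathcal Z$ is finite and $\delta_k\to0$, the sequence $Z_k$ converges.

*Step 3: lowering the degree.* By Step 1, we can apply Step 2 with $s=d+1$. It gives $w_k=k^su_k+w_k'$, where $u_k$ is 2-periodic, $w'_k=o(k^s)$, and $u_{k+1}=\Pi_{K_k}(Au_k+a_k)$. For $s\ge1$, the argument of the projection in (4) equals

$$(k+1)^s(Au_k+a_k)+\big[Aw'_k+\tilde p(k)+\varepsilon_k\big],$$

where $\deg\tilde p\le s-1$ and the bracket is $o(k^s)$. By (2), $w'$ satisfies (4) with $\tilde p$ and new 2-periodic cones. Step 2 applies to $w'$ with $s-1$. Continuing down to $s=0$ produces $q$.

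If $A\succeq0$ and the data do not depend on parity, firm nonexpansiveness gives $\|u_1-u_0\|^2\le\langle u_1-u_0,A(u_0-u_1)\rangle\le0$. Hence no dependence on parity appears at any stage. ∎

### 5.3. Proof of Theorem 1

**Part i).** Let $\Sigma_0$ be the finite set of $\rho\in(0,1)$ for which $\rho^2$ is an eigenvalue of some $P'BPB$ with $P,P'\in\mathcal P$. Let $\Sigma$ consist of all nonempty products of its elements. Only finitely many elements of $\Sigma$ exceed any given positive number. The class $\mathcal E$ of exponential sums with bases in $\Sigma$ is closed under sums, shifts and products of components.

We claim that $\rho:=\inf_{a\in\mathcal E}\operatorname{rate}(e-a)$ is zero. Suppose instead that $0<\rho<1$. All $a$ sufficiently close to attaining the infimum have the same terms with bases above $\rho$. Let $a$ be the sum of these terms. Then $d=e-a$ has rate exactly $\rho$.

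Both $a$ and $e$ decay geometrically, so Taylor's theorem gives

$$T(e_k,e_{k+1})=b_k+\rho^kp(k)+Bd_k+\varepsilon_k,\qquad\operatorname{rate}(\varepsilon)<\rho.$$

Here $b\in\mathcal E$ has only bases above $\rho$, and the quasi-polynomial $p$ vanishes unless $\rho\in\Sigma$.

On each parity class, $b_k$ eventually has a fixed sign pattern, and every nonzero $\ell_i(b_k)$ dominates all sequences of rate at most $\rho$. In particular, $\Pi_K(b_k)$ is eventually an exponential sum with bases above $\rho$. It differs from $a_{k+1}$ by a sequence of rate at most $\rho$, so it equals $a_{k+1}$. By (2) and (3),

$$d_{k+1}=\Pi_{K_k}(Bd_k+\rho^kp(k)+\varepsilon_k),\tag{14}$$

where $K_k=K_{b_k}$ is 2-periodic. Lemma 2, with $w_k=d_k/\rho^k$ and $A=B/\rho$, gives a quasi-polynomial $q$ such that $d_k-\rho^kq(k)$ has rate below $\rho$.

By the definition of $\rho$, this requires $q\ne0$ and $\rho\notin\Sigma$. Hence $p=0$. The leading coefficient $u_k$ of $q$ is then a nonzero 2-periodic solution of $\rho u_{k+1}=\Pi_{K_k}(Bu_k)$. So $\rho^2$ is an eigenvalue of some $P'BPB$, and $\rho\in\Sigma_0$. This contradiction proves the claim.

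Since $x_k$ and $y_{k+1}$ are smooth functions of $e_k$, Taylor's theorem proves i). If $B\succeq0$, the last statement of Lemma 2 lets us run the whole argument with polynomials in place of quasi-polynomials.

**Part iii).** The derivation of (3) used only convergence. Lemma 2 with $w=e$ and $A=B$ then gives $\operatorname{rate}(e)<1$, since $e_k\to0$.

As $T$ is linear, the argument above works with $\Sigma_0$ in place of $\Sigma$. This set is finite, so the infimum is attained: $e=a+d$ with $a\in\mathcal E$ and $d$ flat. As in (14), with $b_k=Ba_k$, we obtain $d_{k+1}=\Pi_{K_k}(Bd_k)$. Since $d_k\in K_{k+1}$,

$$\|d_{k+1}\|^2=\langle d_{k+1},Bd_k\rangle=\langle Bd_{k+1},d_k\rangle\le\langle d_{k+2},d_k\rangle\le\|d_{k+2}\|\,\|d_k\|.$$

Unless $d_k$ eventually vanishes, the ratios $\|d_{k+1}\|/\|d_k\|$ are positive and nondecreasing, which contradicts flatness. So $e_k=a_k$ for large $k$. The slack of each constraint active at $x^\star$ is then an exponential sum, with polynomial coefficients if $B\succeq0$. This gives the assertions about the active set.

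**Part ii).** We need the following fact.

(F) *Let $G$ be analytic near its fixed point $0$, with $G'(0)$ diagonalizable and its eigenvalues $\lambda_i$ in $(0,1)$. If $a_k\to0$ is an orbit of $G$ and $\phi$ is a scalar analytic function, then $\phi(a_k)$ either eventually vanishes or is asymptotic to some $c'k^s\rho^k$ with $c'\ne0$ and $\rho>0$.*

By the Poincaré–Dulac theorem [19], $G$ is locally biholomorphically conjugate to a polynomial map whose $i$th component is $\lambda_i\zeta_i$ plus nonlinear monomials $\zeta^\nu$ with $\lambda^\nu=\lambda_i$. This system is triangular, and along an orbit its $i$th coordinate is $\lambda_i^k$ times a polynomial in $k$. Substitute these coordinates in the absolutely convergent power series of $\phi$, and group the terms by base. Either every group vanishes, or the nonzero group with the largest base dominates. This proves (F).

Put $t_k=T(e_k,e_{k+1})$. By part i) with $B\succ0$, each $\ell_i(t_k)$ is either flat or asymptotic to a nonzero $c'k^s\rho^k$. Project $t_k$ onto the common kernel of the functionals of the first kind. This changes $t_k$ by a flat sequence, and the result eventually has a fixed sign pattern $\sigma$. Let $P\in\mathcal P$ be the projector for that cell. Then $e_{k+1}-Pt_k$ is flat.

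On the range of $P$, the equation $e'=PT(e,e')$ defines an analytic map $e'=G(e)$. Its derivative at $0$ is the restriction of $PB$, which is symmetric with eigenvalues in $(0,1)$. Both $e_k-Pe_k$ and $Pe_{k+1}-G(Pe_k)$ are flat. Define

$$a_k=\lim_{j\to\infty}G^{-j}(Pe_{k+j}).$$

Consecutive terms differ by at most $C^{j+1}\|Pe_{k+j+1}-G(Pe_{k+j})\|$. The sum of these bounds over $j$ is finite and flat in $k$. So for large $k$ all terms stay in the domain of $G^{-1}$, the limit is an orbit of $G$, and $d=e-a$ is flat.

Let $b_k=T(a_k,a_{k+1})$. Then $t-b$ is flat, and by (F) every flat $\ell_i(b_k)$ eventually vanishes. Hence $b_k$ has the sign pattern $\sigma$, and $\Pi_K(b_k)=Pb_k=a_{k+1}$. By (2), for a fixed cone $K'$,

$$d_{k+1}=\Pi_{K'}(t_k-b_k),\qquad t_k-b_k=Bd_k+o(\|d_k\|+\|d_{k+1}\|).$$

Since $d_k\in K'$, we have $\langle d_{k+1},d_k\rangle\ge\langle t_k-b_k,d_k\rangle$. As $B\succ0$, this implies $\|d_{k+1}\|\ge c\|d_k\|$. Flatness forces $d_k=0$, and therefore

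$$e_{k+1}=G(e_k)\quad\text{for all large }k.\tag{15}$$

Applying (F) to each $c_i\circ\chi$ completes the proof. ∎

### 5.4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Identify a weight vector $\beta$ with the polynomial $\sum_i\beta_it^i$. Any exponential sum is annihilated by a fixed polynomial $\prod_\rho\big((t^2-\rho^2)/(1-\rho^2)\big)^N$, which is feasible in Algorithm 1 for large $k$. Theorem 1-i) and Proposition 1 give $\|\hat y_k-y^\star\|=O(k^2r^{k/2})$ for every $r\in(0,1)$. In case iii), they give zero error.

In case ii), use (15) and write $y_{k+1}-y^\star=\phi(e_k)$, where $\phi$ is analytic and $\phi(0)=0$. On a complex ball of small radius $R$, $\phi$ is bounded and $\|G(e)\|\le\theta\|e\|$ with $\theta<1$. Let $\lambda_i$ be the eigenvalues of $G'(0)$, and put

$$N=\lfloor m^{1/n}\rfloor,\qquad\beta(t)=\prod_{1\le|\nu|<N}\frac{t-\lambda^\nu}{1-\lambda^\nu}.$$

Then $\deg\beta\le m$. Moreover, $\|\beta\|_1\le\prod_{\nu\ne0}\frac{1+\lambda^\nu}{1-\lambda^\nu}<\infty$, independently of $k$.

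Composition with $G$ acts triangularly on Taylor polynomials of degree below $N$ without constant term, with eigenvalues $\lambda^\nu$. By the Cayley–Hamilton theorem, $\sum_i\beta_i\,\phi\circ G^i$ vanishes to order $N$ at the origin. It is bounded on the ball independently of $k$, so the Schwarz lemma bounds it by $C(\|e\|/R)^N$. For large $k$ and all $l\ge k/2-1$, we have $\|e_l\|/R\le\theta^{k/4}$. Proposition 1 therefore applies with $\eta\le C\theta^{kN/4}$. ∎

*Proof of Theorem 3.* Let $\lambda_i$ be the reciprocal of the $i$th prime, and let $f_0(x)=\frac12\sum_i(1-\lambda_i)x_{(i)}^2$, where $x_{(i)}$ is the $i$th coordinate. The iterates are $x_j=(\lambda_i^j)_i$.

Put $r=\lceil(k+2)^{1/n}\rceil$ and $N=r^n$. For $\nu\in\{0,\dots,r-1\}^n$, the numbers $\lambda^\nu$ are reciprocals of distinct integers not exceeding $e^{Cr}$. Their pairwise distances therefore lie in $[e^{-2Cr},1]$. Define

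$$p(x)=\sum_\nu x^\nu\prod_{\nu'\ne\nu}(\lambda^\nu-\lambda^{\nu'})^{-1}.$$

The value $p(x_j)$ is the divided difference of $t^j$ on $N$ nodes, so it vanishes for $j\le k$. Moreover, $|p(0)|\ge1$, and $|p|\le M:=e^{CrN}$ on the polydisc.

Take $f=f_0+\epsilon\,x_{(1)}p(x)^2/(3M^2)$. The perturbation has zero gradient at $x_0,\dots,x_k$. For small $\epsilon$, Cauchy's estimates show that $0\prec\nabla^2f\prec I$ on $\mathcal C$ and that the minimizer is interior. Its distance from $0$ is at least $\|\nabla f(0)\|\ge\epsilon/(3M^2)$. Finally, $rN=O(k^{1+1/n})$. ∎

### 5.5. Proof of Theorem 4

**Part i).** The argument is a perturbed, two-step form of the monotonicity of Rayleigh quotients in homogeneous gradient systems; compare [20].

Let $D=\Pi_{\mathcal C}'(y^\star;\cdot)$. By strong semi-smoothness, the derivative of $t\mapsto(\Pi_{\mathcal C}(y^\star+tv)-x^\star)/t$ is $O(\|v\|^2)$ almost everywhere on $(0,1)$. Integration gives $\Pi_{\mathcal C}(y^\star+v)=x^\star+D(v)+O(\|v\|^2)$. With $v_k=y_k-y^\star$ and $B=I-\gamma\nabla^2f(x^\star)$, we obtain

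$$v_{k+1}=BD(v_k)+O(\|v_k\|^2).\tag{16}$$

A projection is the 1-Lipschitz gradient of a convex function. So is $D$, as a locally uniform limit of rescaled projections. By homogeneity, $D=\nabla(\frac12N^2)$, where $N(v)^2=\langle v,D(v)\rangle$. The standard inequality for 1-smooth convex functions becomes

$$2\langle D(v),w\rangle\le N(v)^2+N(w)^2-\|D(v)-D(w)\|^2.\tag{17}$$

In particular, $\|D(v)\|\le N(v)\le\|v\|$, and scaling $w$ gives $\langle D(v),w\rangle\le N(v)N(w)$. Put $N_k=N(v_k)$. By (16) and the symmetry of $B$,

$$N_{k+1}^2=\langle D(v_k),v_{k+2}\rangle+O(\|v_k\|^3)\le N_kN_{k+2}+C\|v_k\|^3.\tag{18}$$

Since $\operatorname{rate}(v)>0$, we have $\|v_{k+2}\|\ge c\|v_k\|>0$ infinitely often. At large such indices, (16) gives $N_k,N_{k+1}\ge c_0\|v_k\|$ for a fixed $c_0>0$. Hence $t_k:=N_{k+1}/N_k\ge c_0$ there.

Set $c_1=c_0/(2\|B\|+2)$. If $k$ is large, $t_k\ge c_0/2$ and $N_k\ge c_1\|v_k\|$, then (16) and (18) give

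$$\|v_{k+1}\|\le(\|B\|+1)N_k,\qquad N_{k+1}\ge c_1\|v_{k+1}\|,\qquad t_{k+1}\ge t_k-C\|v_k\|.$$

Since $\sum\|v_k\|<\infty$, these bounds persist by induction from a sufficiently large starting index. Thus $t_k$ is bounded and converges to some $\rho>0$. The quantities $N_k$, $\|v_k\|$, $\|v_{k+1}\|$ and $\|x_k-x^\star\|$ are comparable, so $\rho<1$.

Apply (17) to $v_k/N_k$ and $v_{k+2}/N_{k+2}$, and use the equality in (18):

$$\Big\|\frac{D(v_{k+2})}{N_{k+2}}-\frac{D(v_k)}{N_k}\Big\|^2\le2-\frac{2t_k}{t_{k+1}}+O(\|v_k\|)\to0.$$

By (16), $v_{k+2}=\rho^2v_k+o(\|v_k\|)$. Hence $\tau_k\to\rho^2$ and $\tilde y_k-y^\star=o(\|v_k\|)$.

**Part ii).** We use a diagonal argument in the spirit of [21]. Consider

$$\mathcal C=\{(z,t):t\ge h(z)\},\qquad h(z)=\big(2\Phi(z)-\tfrac12\|z\|^2\big)^{1/2}.$$

If $h$ is positive, differentiable and convex, PGD takes the form

$$y_k=(z_{k-1}/2,\,0),\qquad x_k=(z_k,h(z_k)),\qquad z_{k-1}=z_k+2\nabla\Phi(z_k).\tag{19}$$

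*A slowly turning orbit.* First take $\Phi=\frac12+W_0$, where $W_0(z)=\frac12\|z\|^2+\epsilon z_{(2)}^4/\|z\|^2$ and $\epsilon>0$ is small. Start from a unit vector $\bar z_{-1}$ in the invariant plane $z_{(3)}=0$, with polar angle in $(0,\pi/4)$. In polar coordinates on this plane,

$$z+2\nabla W_0(z)=r\big[(3+4\epsilon\sin^4\vartheta)\,\mathbf e_r+8\epsilon\sin^3\vartheta\cos\vartheta\,\mathbf e_\vartheta\big].$$

The angles of the orbit $\bar z_k$ therefore decrease to zero, with $\vartheta_{k-1}-\vartheta_k\sim\frac{8\epsilon}3\vartheta_k^3$. Thus $\vartheta_k\asymp k^{-1/2}$, and consecutive directions are separated by order $k^{-3/2}$. The radii $R_k=\|\bar z_k\|$ satisfy $R_{k+1}/R_k\le1/3$ and $R_{k+1}/R_k\to1/3$.

*Moving the limit.* Let $\mathcal J=\{j_1,j_2,\dots\}$, where $j_{i+1}=j_i^2$ and $j_1$ is large. For arbitrary bits $\sigma_j\in\{0,1\}$, put

$$\eta_j=e^{-\sqrt j}R_j,\qquad\zeta_k=\sum_{j\in\mathcal J,\ j<k}\sigma_j\eta_j,\qquad z_k=\bar z_k+\zeta_k\mathbf e_3.$$

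The limit is $z^\star=\zeta_\infty\mathbf e_3$. With $\epsilon_k=\exp(-\sqrt{\max(k,j_1)})$, both $z_k-z^\star-\bar z_k$ and $\nabla W_0(z_k-z^\star)-(z_{k-1}-z_k)/2$ are $O(\epsilon_kR_k)$. The directions $u_k$ of $z_k-z^\star$ thus have disjoint spherical caps of radii $c(k+1)^{-3/2}$.

For each $k\ge0$, add to $W_0$ a term $\|z\|\langle a_k,z\rangle\psi_k(z/\|z\|)$, where $\psi_k$ is a cutoff supported in the $k$th cap and equal to 1 near $u_k$. Its gradient at $z_k-z^\star$ is $\|z_k-z^\star\|(I+u_ku_k^\top)a_k$. We can therefore choose $a_k=O(\epsilon_k)$ so that the resulting 2-homogeneous function $W$ satisfies

$$\nabla W(z_k-z^\star)=(z_{k-1}-z_k)/2\qquad(k\ge0).$$

The $k$th correction has $C^p$ norm $O(\epsilon_k(k+1)^{3p/2})$ on the sphere. So $W$ is $C^\infty$ away from $0$, and it is $C^2$-close to $W_0$ on the sphere when $j_1$ is large.

Euler's identity gives

$$W(z_k-z^\star)=W_0(\bar z_k)+\tfrac14(\zeta_k-\zeta_{k-1})(\zeta_\infty-\zeta_k).$$

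The last term vanishes unless $k=j+1$ with $j\in\mathcal J$, and then it is $O(R_{j^2})$. Cancel it by a bump that is constant near $z_k$ and supported within distance $R_k/4$ of $z_k$. These bumps have $C^p$ norms $O(R_{j^2}R_{j+1}^{-p})$, so their sum $b$ is $C^\infty$ and small in $C^2$. Set

$$\Phi(z)=\tfrac12+W(z-z^\star)+b(z).$$

Then the last relation in (19) holds, and $\Phi(z_k)=\frac12+W_0(\bar z_k)$. Hence $(x_i,y_i)_{i\le k}$ depends only on the bits with $j<k$.

*The set is admissible.* Omit $b$ and complete the square in $d=z-z^\star$. This writes $h^2$ as the square of an affine function plus a 2-homogeneous function that is $C^2$-close to $\frac12\|d\|^2$ on the sphere. The square root of the latter is convex, so $h$ is convex, and it is clearly positive. On the ball of radius 2, its Hessian is almost everywhere close to that of $(1+\frac12\|z\|^2)^{1/2}$, and hence uniformly positive definite. Restoring $b$, which is supported in this ball, preserves both properties.

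The map $\nabla W$ is Lipschitz, homogeneous, and smooth away from $0$. It is therefore strongly semi-smooth, and so is

$$(z,t)\mapsto\big(z+\max(h(z)-t,0)\nabla h(z),\ t\big).$$

The first component is strongly monotone in $z$, so this map has a locally Lipschitz inverse. A locally Lipschitz inverse of a strongly semi-smooth map is strongly semi-smooth [22]. Composing the inverse with $(z,t)\mapsto(z,\max(h(z),t))$ gives $\Pi_{\mathcal C}$, which is thus strongly semi-smooth. Also, $\|x_k-x^\star\|\asymp R_k$.

*Choosing the bits.* The third coordinates of $x^\star$ and $y^\star$ are $\zeta_\infty$ and $\zeta_\infty/2$. At time $j\in\mathcal J$, the rule therefore supplies an estimate of $\zeta_\infty$ that does not depend on $\sigma_j$ or on later bits. Choose the bits in order, so that $\zeta_{j+1}$ is at least $\eta_j/2$ from this estimate. Later bits move the limit by at most $\eta_j/4$. The error of the rule is then at least $\eta_j/8$ for every $j\in\mathcal J$. ∎

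## 6. CONCLUSIONS

For smooth problems with affine or regular convex constraints, extrapolation of a linearly convergent PGD sequence does not need strict complementarity. The iterates have an exponential expansion to all orders, and post-processing converges superlinearly. Strong semi-smoothness alone guarantees an unbounded gain, but this gain can be subexponential for every rule.

We do not bound the time at which the asymptotic regime begins. The results also do not cover online AA, where extrapolated points are fed back into the iteration. Whether a better linear rate is always possible for the semidefinite cone itself remains open.
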